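\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,amsfonts}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\iunit}{\mathbf{i}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\BA}{\mathbf{A}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

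\title{A short proof of the Central Limit Theorem for resolvent traces of half-heavy tailed Sample Covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\X_N$ be a $P\times N$ matrix, $P/N\to y\in(0,\infty)$, whose entries are i.i.d., real or complex, centred and of variance one, with a tail asymptotic to a positive multiple of $x^{-\alpha}$, $2<\alpha<4$. Malysheva proved that $\Tr(z-\X_N\X_N^*/N)^{-1}$, $z\in\C\setminus\R$, has Gaussian fluctuations of order $N^{1-\alpha/4}$. We give a short proof. One application of the Efron--Stein inequality shows that, on this scale, the centred trace is a sum of explicit i.i.d.\ random variables, one for each entry of $\X_N$. The only limit theorem for random matrices that we use is the Marchenko--Pastur law. We also recover the covariance kernel in closed form and the Central Limit Theorem for overlapping submatrices with dimensions proportional to $N$.
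\end{abstract}

\section{Introduction}

This paper concerns the Sample Covariance matrix
\[
\BA_N:=\frac{\X_N\X_N^*}{N},\qquad \X_N=(x_{ij})_{1\le i\le P,\ 1\le j\le N},\qquad \frac PN\to y\in(0,\infty),
\]
where the $x_{ij}$ are i.i.d., centred and of variance one. The entries are \emph{half-heavy tailed}: $\Prob(|x_{11}|>x)$ is asymptotic to a positive multiple of $x^{-\alpha}$ with $2<\alpha<4$, so their fourth moment is infinite. The Linear Spectral Statistics that we study are the traces of the resolvent $\G_{\BA_N}(z)=(z-\BA_N)^{-1}$ at non-real $z$.

For light-tailed entries these traces have Gaussian fluctuations of order one \cite{BS04,LP09}. For Hermitian matrices with entries of tail index $\alpha<2$, suitably normalised, the order is $\sqrt N$ \cite{BGGM14}. Benaych-Georges and Maltsev \cite{BGM16} (see also \cite{MM22}) found the intermediate order $N^{1-\alpha/4}$ for half-heavy tailed Wigner matrices, and Lodhia and Maltsev \cite{LM22} evaluated the limiting covariance. The Central Limit Theorem (CLT) for $\BA_N$, which we reprove here, is due to Malysheva \cite{Mal23}. Bao, Lee and Xu \cite{BLX23} later adapted the method of these papers to a mesoscopic scale in their study of the smallest eigenvalue.

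The proof in \cite{Mal23} follows \cite{BGM16}. It truncates the entries at a carefully chosen power of $N$ and applies the martingale CLT column by column. Most of the work goes into the conditional variances. One discards the off-diagonal resolvent entries, introduces a partly independent copy of the matrix, and expands the characteristic function of $|x_{11}|^2$ at complex arguments inside a double integral.

Our proof needs none of these steps. It rests on the approximation
\begin{equation}\label{eq:idea}
\Tr\G_{\BA_N}(z)=\text{(non-random term)}+\sum_{i,j}\frac{\partial}{\partial z}\log\Big(1+\frac{|x_{ij}|^2}{N}u(z)\Big)+o(N^{1-\alpha/4})
\end{equation}
in $L^2$, where $u(z)=1-zm_y(z)$ and $m_y$ is the Stieltjes transform of the Marchenko--Pastur law. The summands are i.i.d.\ and bounded, so Lindeberg's theorem gives both the Gaussian limit and its covariance. To prove \eqref{eq:idea} we apply the Efron--Stein inequality to the \emph{difference} between the trace and the sum. It then suffices to know how the trace changes when a single entry is set to zero, and the rank-one determinant formula tells us this. No rate of convergence in the Marchenko--Pastur law is needed.

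Several of the ingredients have earlier sources. Proving a CLT through an $L^2$ approximation by independent summands is the method of H\'ajek \cite{Haj68}, and the variance inequality comes from \cite{ES81,Ste86}. For sparse random matrices, eigenvalue fluctuations are known to be governed, in suitable regimes, by the sum of the squared entries \cite{HLY20,He19,HK20}; one can view \eqref{eq:idea} as a non-linear analogue. Entries of size $\sqrt N$ are treated as finite rank perturbations in \cite{Han24}, and ratios of determinants are the usual tool for such perturbations \cite{BGN11}. To match our covariance with the formulas of \cite{Mal23} we use the separation of variables from \cite{LM22} and \cite[Section~4]{Mal23}, where the single integral in \eqref{eq:cov} below already occurs as an intermediate expression. The contribution of this paper is \eqref{eq:idea} and its proof.

Section~\ref{sec:results} contains the statements. In Section~\ref{sec:main} we prove the CLT: Subsections~\ref{sec:entry} and~\ref{sec:approx} establish \eqref{eq:idea}, Subsection~\ref{sec:limit} finds the limit of the sum, and Subsection~\ref{sec:double} puts the covariance in the form given in \cite{Mal23}. We evaluate the covariance in Section~\ref{sec:closed} and treat overlapping matrices in Section~\ref{sec:overlap}. Four standard lemmas are collected in the Appendix.

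\section{Matrix Model, Notation and Main Results}\label{sec:results}

All limits are taken as $P,N\to\infty$ with $P/N\to y\in(0,\infty)$. For a Hermitian matrix $\BB$ and $z\in\C\setminus\R$ we write $\G_\BB(z):=(z-\BB)^{-1}$, so that $\|\G_\BB(z)\|\le 1/|\Im z|$. The sign of $\Im z$ is denoted by $\sgn_z$. Powers and logarithms are principal. For a complex random variable $F$ we put $\Var F:=\Exp|F-\Exp F|^2$.

\begin{definition}[Half-heavy tailed Sample Covariance matrices]\label{def:model}
The entries of the $P\times N$ matrix $\X_N$ are i.i.d., real or complex, with a law that does not depend on $N$. They satisfy $\Exp x_{11}=0$, $\Exp|x_{11}|^2=1$ and
\begin{equation}\label{eq:tail}
\lim_{x\to\infty}x^\alpha\,\Prob(|x_{11}|>x)=\frac{-c}{\Gamma(1-\alpha/2)}
\end{equation}
for some $c>0$ and $2<\alpha<4$. We set $\BA_N:=\X_N\X_N^*/N$.
\end{definition}

\begin{remark}
This is the model of \cite{Mal23}. The slowly varying factor in the tail there is required to tend to $1$; see the remark after \cite[Definition~2.1]{Mal23}.
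\end{remark}

The Marchenko--Pastur law $\mu_y$ has density $\sqrt{(4y-(\lambda-1-y)^2)_+}\,/(2\pi y\lambda)$ on $(0,\infty)$ and mass $(1-1/y)_+$ at $0$. We quote the following from \cite[Theorems~3.6--3.7 and Lemma~3.11]{BS10}. It holds without assumption \eqref{eq:tail}.

\begin{proposition}[Marchenko--Pastur law]\label{prop:mp}
For every $z\in\C\setminus\R$,
\[
\frac1P\Tr\G_{\BA_N}(z)\to m_y(z):=\int\frac{\diff\mu_y(\lambda)}{z-\lambda}\quad\text{in probability},
\]
and
\begin{equation}\label{eq:quadratic}
zy\,m_y(z)^2+(1-z-y)\,m_y(z)+1=0.
\end{equation}
\end{proposition}

Put $u(z)=u_y(z):=1-zm_y(z)$. By \eqref{eq:quadratic} and the definition of $m_y$,
\begin{equation}\label{eq:u}
u(z)=-\frac{m_y(z)}{1-ym_y(z)},\qquad \frac{\Im u(z)}{\Im z}=\int\frac{\lambda\diff\mu_y(\lambda)}{|z-\lambda|^2}>0 .
\end{equation}
Let $\beta:=\alpha/2\in(1,2)$. We define a function of $r\ge0$ and a positive measure on $(0,\infty)$ by
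\[
h_z(r):=\frac{\partial}{\partial z}\log\big(1+ru(z)\big)=\frac{r\,u'(z)}{1+ru(z)},\qquad
\diff\nu(r):=\frac{c}{\Gamma(-\beta)}\,\frac{\diff r}{r^{1+\beta}} .
\]
The first theorem is \cite[Theorem~2.1]{Mal23}.

\begin{theorem}[Central Limit Theorem]\label{thm:main}
For $\BA_N$ as in Definition~\ref{def:model}, the process
\[
\theta_N(z):=\frac{\Tr\G_{\BA_N}(z)-\Exp\Tr\G_{\BA_N}(z)}{N^{1-\alpha/4}},\qquad z\in\C\setminus\R,
\]
converges in distribution to a centred Gaussian process $\theta$. Its covariance kernel $C(z,w):=\Exp[\theta(z)\theta(w)]$ is
\begin{equation}\label{eq:cov}
C(z,w)=y\int_0^\infty h_z(r)h_w(r)\diff\nu(r)
=\int_0^\infty\!\!\int_0^\infty\frac{\partial}{\partial z}\frac{\partial}{\partial w}\mathcal L(z,t,w,s)\diff t\diff s,
\end{equation}
where $K(z,t):=\iunit t\sgn_z z\,m_y(z)$ and
\begin{multline}\label{eq:L}
\mathcal L(z,t,w,s):=yc\,\exp\big(\iunit\sgn_z tz+\iunit\sgn_w sw-yK(z,t)-yK(w,s)\big)\\
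\times\frac{\big(K(z,t)+K(w,s)\big)^{\beta}-K(z,t)^{\beta}-K(w,s)^{\beta}}{ts}.
\end{multline}
The convergence holds for finite-dimensional distributions, and also in the space of holomorphic functions on $\C\setminus\R$ with the topology of locally uniform convergence.
\end{theorem}

For $a,b\in\C\setminus(-\infty,0]$ let
\[
\Phi(a,b):=c\,\Gamma(1+\beta)\,\frac{a^{\beta-1}-b^{\beta-1}}{a-b},
\]
extended by continuity to $a=b$.

\begin{theorem}\label{thm:closed}
The kernel \eqref{eq:cov} equals $C(z,w)=y\,u'(z)\,u'(w)\,\Phi\big(u(z),u(w)\big)$.
\end{theorem}

\begin{remark}
This is \cite[Theorem~2.2]{Mal23} with one sign corrected. The formula printed there raises $zm_y(z)-1$, instead of $1-zm_y(z)$, to the power $\beta-1$, and likewise for $w$. With principal powers this would make $C(z,\bar z)$ negative.
\end{remark}

The last theorem is \cite[Theorem~2.3]{Mal23}, with the covariance evaluated.

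\begin{theorem}\label{thm:overlap}
Let $\X_N$ be as in Definition~\ref{def:model} and fix $d$. For $1\le i\le d$ let $\X_N^{[i]}$ be the submatrix of $\X_N$ with non-random sets of rows $\mathcal P_i$ and columns $\mathcal Q_i$, where
\[
\frac{|\mathcal P_i|}{N}\to p_i>0,\qquad\frac{|\mathcal Q_i|}{N}\to q_i>0,\qquad
\frac{|\mathcal P_i\cap\mathcal P_j|\,|\mathcal Q_i\cap\mathcal Q_j|}{N^2}\to\gamma_{ij}.
\]
Define $\theta_N^{[i]}$ in the same way as $\theta_N$, with $\BA_N^{[i]}:=\X_N^{[i]}\X_N^{[i]*}/N$ in place of $\BA_N$. Then for all $z_1,\dots,z_d\in\C\setminus\R$ the vector $(\theta^{[i]}_N(z_i))_{i\le d}$ converges in distribution to a centred Gaussian vector. The covariances converge to those of the limit, and with $u^{[i]}(z):=q_i^{-1}u_{p_i/q_i}(z/q_i)$ they are given by
\begin{equation}\label{eq:covoverlap}
\lim\Exp\big[\theta_N^{[i]}(z)\theta_N^{[j]}(w)\big]
=\gamma_{ij}\,(u^{[i]})'(z)\,(u^{[j]})'(w)\,\Phi\big(u^{[i]}(z),u^{[j]}(w)\big).
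\end{equation}
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Fix a closed disc $\mathcal D\subset\C\setminus\R$. We write $A\lesssim B$ if $A$ is at most $B$ times a non-random constant that does not depend on $N$, on $r$ or on $z\in\mathcal D$. By \eqref{eq:u}, $|\Im u|$ is bounded away from zero on $\mathcal D$. Since $|1+ru|$ is at least $r|\Im u|$ and at least $|\Im u|/|u|$, we have for $r\ge0$
\begin{equation}\label{eq:hbounds}
\frac1{|1+ru(z)|}\lesssim\frac1{1+r},\qquad |h_z(r)|\lesssim\min(1,r),\qquad |\partial_rh_z(r)|\lesssim1 .
\end{equation}
Let $r_{ij}:=|x_{ij}|^2/N$. As $\Gamma(1-\beta)=-\beta\,\Gamma(-\beta)$, assumption \eqref{eq:tail} gives, for $r>0$,
\begin{equation}\label{eq:rtail}
N^\beta\,\Prob(r_{11}>r)\to\nu\big((r,\infty)\big),\qquad N^\beta\,\Prob(r_{11}>r)\lesssim r^{-\beta}.
\end{equation}
In particular, because $\beta<2$,
\begin{equation}\label{eq:second}
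\Exp\min(1,r_{11})^2=\int_0^12r\,\Prob(r_{11}>r)\diff r\lesssim N^{-\beta}.
\end{equation}

\subsection{Isolating one entry}\label{sec:entry}

Let $\Y$ be the matrix $\X_N/\sqrt N$ with its first column replaced by zero, and let $\G:=\G_{\Y\Y^*}(z)$. Write the removed column as $\bv+\xi\be_1$, where $\xi:=x_{11}/\sqrt N$ and the first coordinate of $\bv$ is zero. Then $\Y$, $\bv$ and $\xi$ are independent, and
\[
\BA_N=\Y\Y^*+(\bv+\xi\be_1)(\bv+\xi\be_1)^* .
\]
We need two standard consequences of the Marchenko--Pastur law.

\begin{lemma}\label{lem:lln}
For each $z\in\C\setminus\R$, we have $\bv^*\G\bv\to ym_y(z)$ and $\G_{11}\to m_y(z)$ in probability.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rankone}, $|\Tr\G-\Tr\G_{\BA_N}|\le1/|\Im z|$. Hence $N^{-1}\Tr\G\to ym_y(z)$, and Lemma~\ref{lem:quadratic} gives the first limit.

Let $\ba^*$ be the first row of $\Y$ and let $\Z$ consist of the other rows. The Schur complement formula gives
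\[
1/\G_{11}=z-\ba^*\ba-\ba^*\Z^*\G_{\Z\Z^*}\Z\ba=z-z\,\ba^*\G_{\Z^*\Z}\,\ba .
\]
The matrix $\Y^*\Y=\Z^*\Z+\ba\ba^*$ has the same non-zero eigenvalues as $\Y\Y^*$. By Lemma~\ref{lem:rankone} we therefore have $\Tr\G_{\Z^*\Z}=\Tr\G+(N-P)/z+O(1)$. Since $\ba$ is independent of $\Z$, Lemma~\ref{lem:quadratic} gives $1/\G_{11}\to z-zym_y(z)-1+y$. By \eqref{eq:quadratic} this limit is $1/m_y(z)$.
\end{proof}

\subsection{Approximation by independent summands}\label{sec:approx}

\begin{proposition}\label{prop:approx}
Let $R_N(z):=\Tr\G_{\BA_N}(z)-\sum_{i,j}h_z(r_{ij})$. Then
\[
\sup_{z\in\mathcal D}\Var R_N(z)=o(N^{2-\beta}).
\]
\end{proposition}

\begin{proof}
Write $r:=r_{11}=|\xi|^2$, and let
\[
\Delta:=\Tr\G_{\BA_N}(z)-\Tr\G_{\Y\Y^*+\bv\bv^*}(z).
\]
Since $h_z(0)=0$, setting $x_{11}$ to zero subtracts $\Delta-h_z(r)$ from $R_N(z)$. Permuting the rows or the columns of $\X_N$ does not change $R_N(z)$, so all entries contribute equally to the Efron--Stein inequality (Lemma~\ref{lem:es}). Thus
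\begin{equation}\label{eq:es}
\Var R_N(z)\le PN\,\Exp|\Delta-h_z(r)|^2 .
\end{equation}

We now compute $\Delta$. Primes denote derivatives in $z$. Put
\[
g_0:=1-\bv^*\G\bv,\qquad g:=1-(\bv+\xi\be_1)^*\G(\bv+\xi\be_1)=g_0-r\,\G_{11}-\eta,
\]
where $\eta:=\bar\xi\,\be_1^*\G\bv+\xi\,\bv^*\G\be_1$. Lemma~\ref{lem:rankone}, applied to $\Y\Y^*$ with each of the vectors $\bv$ and $\bv+\xi\be_1$, gives
\begin{equation}\label{eq:apriori}
\Delta=\frac{g'}{g}-\frac{g_0'}{g_0},\qquad |\Delta|+\Big|\frac1{g_0}\Big|+\Big|\frac{g_0'}{g_0}\Big|\lesssim1 .
\end{equation}
Separate the main term of the ratio $g/g_0$:
\[
\frac g{g_0}=1+ru-\mathcal E,\qquad\text{where}\quad \mathcal E:=r\delta+\frac\eta{g_0},\quad\delta:=\frac{\G_{11}}{g_0}+u .
\]
The identity $(g/g_0)'=\Delta\cdot g/g_0$ reads $ru'-\mathcal E'=\Delta\,(1+ru-\mathcal E)$, that is,
\[
\Delta-h_z(r)=\frac{\Delta\,\mathcal E-\mathcal E'}{1+ru}.
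\]
Together with \eqref{eq:hbounds} and \eqref{eq:apriori}, this gives the deterministic bound
\begin{equation}\label{eq:key}
|\Delta-h_z(r)|\lesssim\min(1,r)\big(|\delta|+|\delta'|\big)+|\eta|+|\eta'| .
\end{equation}

The coordinates of $\bv$ are independent and centred, with variance at most $1/N$. For a fixed matrix $\M$, both $\Exp|\be_1^*\M\bv|^2$ and $\Exp|\bv^*\M\be_1|^2$ are therefore at most $\|\M\|^2/N$. We use this conditionally on $\Y$, with $\M=\G$ and with $\M=\G'=-\G^2$. As $\xi$ is independent of $(\Y,\bv)$ and $\Exp|\xi|^2=1/N$, we obtain
\begin{equation}\label{eq:eta}
\Exp\big(|\eta|+|\eta'|\big)^2\lesssim N^{-2}.
\end{equation}

The function $\delta$ is holomorphic on $\C\setminus\R$. At every point $\zeta$ it tends to $0$ in probability, by Lemma~\ref{lem:lln} and \eqref{eq:u}. It also satisfies $|\delta(\zeta)|\le|\zeta|/|\Im\zeta|^2+|u(\zeta)|$, by Lemma~\ref{lem:rankone}. Cauchy's formula on a circle slightly larger than $\partial\mathcal D$, followed by bounded convergence, yields
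\begin{equation}\label{eq:delta}
\Exp\sup_{\mathcal D}\big(|\delta|+|\delta'|\big)^2\lesssim\oint\Exp|\delta(\zeta)|^2\,|\mathrm d\zeta|\to0 .
\end{equation}

Finally, $\delta$ depends only on $(\Y,\bv)$, so \emph{it is independent of $r$}. Hence \eqref{eq:es} and \eqref{eq:key}--\eqref{eq:delta} give, uniformly on $\mathcal D$,
\begin{equation}\label{eq:final}
\Var R_N(z)\lesssim o(1)\cdot N^2\,\Exp\min(1,r)^2+1 .
\end{equation}
This is $o(N^{2-\beta})$ by \eqref{eq:second}, since $\beta<2$.
\end{proof}

\begin{remark}
The tail assumption entered only in the last line. The bound \eqref{eq:final} holds for every fixed entry distribution with mean zero and variance one.
\end{remark}

\subsection{The limit of the sum}\label{sec:limit}

Let
\[
S_N(z):=N^{\beta/2-1}\sum_{i,j}\big(h_z(r_{ij})-\Exp h_z(r_{ij})\big).
\]
Proposition~\ref{prop:approx} states that $\Exp|\theta_N(z)-S_N(z)|^2\to0$, uniformly on $\mathcal D$.

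Fix $z,w\in\C\setminus\R$ and put $f:=h_zh_w$. Then $f(0)=0$, and $|\partial_rf(r)|\lesssim\min(1,r)$ by \eqref{eq:hbounds}. The function $\min(1,r)\,r^{-\beta}$ is integrable on $(0,\infty)$, because $1<\beta<2$. By \eqref{eq:rtail} and dominated convergence,
\begin{multline}\label{eq:moment}
N^\beta\,\Exp f(r_{11})=\int_0^\infty\partial_rf(r)\,N^\beta\,\Prob(r_{11}>r)\diff r\\
\to\int_0^\infty\partial_rf(r)\,\nu\big((r,\infty)\big)\diff r=\int_0^\infty f\diff\nu .
\end{multline}
Moreover $|\Exp h_z(r_{11})|\lesssim\Exp r_{11}=1/N$, and likewise for $w$. Therefore
\[
\Exp[S_N(z)S_N(w)]=\frac PN\,N^\beta\big(\Exp f(r_{11})+O(N^{-2})\big)\to y\int_0^\infty h_zh_w\diff\nu .
\]
Since $\overline{S_N(z)}=S_N(\bar z)$, the covariances of the real and imaginary parts converge as well. The summands of $S_N(z)$ are independent, centred and bounded by $O(N^{\beta/2-1})=o(1)$. By Lindeberg's theorem (Lemma~\ref{lem:lindeberg}), the finite-dimensional distributions of $S_N$, and hence those of $\theta_N$, converge to those of a centred Gaussian process. Its kernel is the first expression in \eqref{eq:cov}.

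For the convergence as holomorphic functions, note that $\Exp|\theta_N(z)|^2\lesssim1$ on every closed disc in $\C\setminus\R$, by \eqref{eq:hbounds}, \eqref{eq:second} and Proposition~\ref{prop:approx}. Cauchy's formula gives $\Exp\sup_{\mathcal D}|\theta_N|^2\lesssim1$, and tightness follows from Montel's theorem.

\subsection{The covariance as a double integral}\label{sec:double}

It remains to check that the two expressions in \eqref{eq:cov} agree. This is a deterministic computation, which follows \cite{LM22} and \cite[Section~4]{Mal23}.

\begin{lemma}\label{lem:double}
Let $k_1,b_1$ be holomorphic functions of $z$ and $k_2,b_2$ holomorphic functions of $w$, all four with positive real part. Put
\[
\Lambda:=c\,e^{-tb_1-sb_2}\,\frac{(tk_1+sk_2)^\beta-(tk_1)^\beta-(sk_2)^\beta}{ts}.
\]
Then, with both sides absolutely convergent,
\[
\int_0^\infty\!\!\int_0^\infty\partial_z\partial_w\Lambda\diff t\diff s
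=\int_0^\infty\partial_z\log\Big(1+\frac{rk_1}{b_1}\Big)\,\partial_w\log\Big(1+\frac{rk_2}{b_2}\Big)\diff\nu(r).
\]
\end{lemma}

\begin{proof}
For $\Re a>0$, two integrations by parts give $c\,a^\beta=\int_0^\infty(e^{-ra}-1+ra)\diff\nu(r)$. Taking $a=tk_1+sk_2$, $a=tk_1$ and $a=sk_2$, we find
\[
\Lambda=\int_0^\infty\psi_1(t,r)\,\psi_2(s,r)\diff\nu(r),\qquad \psi_l(t,r):=\frac{e^{-tb_l}(1-e^{-trk_l})}{t}.
\]
We have $|1-e^{-trk_l}|\le\min(2,tr|k_l|)$, and $\min(1,r)^2$ is $\nu$-integrable. So the holomorphic integrand is dominated locally uniformly in $(z,w)$, and we may differentiate under the integral. Now
\[
\partial_z\psi_1=-b_1'\,e^{-tb_1}(1-e^{-trk_1})+rk_1'\,e^{-t(b_1+rk_1)} .
\]
For fixed $z$, each of the two terms has norm $O(\min(1,r))$ in $L^1(\mathrm dt)$, and
\[
\int_0^\infty\partial_z\psi_1\diff t=\frac{b_1'+rk_1'}{b_1+rk_1}-\frac{b_1'}{b_1}=\partial_z\log\Big(1+\frac{rk_1}{b_1}\Big).
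\]
The same holds for $\partial_w\psi_2$, and Fubini's theorem completes the proof.
\end{proof}

Take $k(z):=\iunit\sgn_z z\,m_y(z)$ and $b(z):=-\iunit\sgn_z z+yk(z)$. By \eqref{eq:u},
\begin{equation}\label{eq:kb}
\Re k=|\Im u|>0,\qquad\Re b=|\Im z|+y\,\Re k>0,\qquad\frac kb=-\frac{m_y}{1-ym_y}=u .
\end{equation}
With $(k_1,b_1)=(k(z),b(z))$ and $(k_2,b_2)=(k(w),b(w))$, the function \eqref{eq:L} is $\mathcal L=y\Lambda$. Lemma~\ref{lem:double} gives the second equality in \eqref{eq:cov}, and Theorem~\ref{thm:main} is proved.\qed

\section{Proof of Theorem~\ref{thm:closed}}\label{sec:closed}

For $a>0$, Euler's Beta integral gives
\[
\int_0^\infty\frac{a\,r^2}{1+ra}\diff\nu(r)=\frac{c\,\Gamma(2-\beta)\Gamma(\beta-1)}{\Gamma(-\beta)}\,a^{\beta-1}=c\,\Gamma(1+\beta)\,a^{\beta-1}.
\]
By analytic continuation this holds for all $a\in\C\setminus(-\infty,0]$. Subtracting the same identity for $b$ and dividing by $a-b$, we get
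\begin{equation}\label{eq:Phi}
\int_0^\infty\frac{r^2\diff\nu(r)}{(1+ra)(1+rb)}=\Phi(a,b).
\end{equation}
The case $a=b$ follows by continuity. It remains to take $a=u(z)$ and $b=u(w)$ and to use the first expression in \eqref{eq:cov}.\qed

\section{Proof of Theorem~\ref{thm:overlap}}\label{sec:overlap}

Put $q_{i,N}:=|\mathcal Q_i|/N$. The matrix $\BB:=\BA_N^{[i]}/q_{i,N}$ satisfies Definition~\ref{def:model} with limiting ratio $p_i/q_i$, and $\G_{\BA_N^{[i]}}(z)=q_{i,N}^{-1}\G_\BB(z/q_{i,N})$. Apply Proposition~\ref{prop:approx} to $\BB$ on a disc centred at $z/q_i$. It shows that, up to an error tending to $0$ in $L^2$, the variable $\theta_N^{[i]}(z)$ equals
\[
N^{\beta/2-1}\sum_{(l,n)\in\mathcal P_i\times\mathcal Q_i}\Big(h^{[i]}_{N,z}(r_{ln})-\Exp h^{[i]}_{N,z}(r_{ln})\Big),
\]
where
\[
h^{[i]}_{N,z}(r):=\partial_z\log\Big(1+\frac r{q_{i,N}}\,u_{p_i/q_i}\Big(\frac z{q_{i,N}}\Big)\Big).
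\]
For large $N$ these functions satisfy the last two bounds in \eqref{eq:hbounds} uniformly. They converge pointwise, together with their derivatives in $r$, to $h^{[i]}_z(r):=\partial_z\log(1+ru^{[i]}(z))$. Thus the dominated convergence in \eqref{eq:moment} applies to $h^{[i]}_{N,z}h^{[j]}_{N,w}$, and the means are again $O(1/N)$.

Only the entries common to the $i$-th and $j$-th submatrices contribute to the covariance of the two sums. There are $(\gamma_{ij}+o(1))N^2$ of them, so
\[
\Exp\big[\theta_N^{[i]}(z)\theta_N^{[j]}(w)\big]\to\gamma_{ij}\int_0^\infty h_z^{[i]}h_w^{[j]}\diff\nu .
\]
By \eqref{eq:Phi} this is \eqref{eq:covoverlap}. The $d$ sums together form a sum of independent, centred, uniformly small vectors, one for each entry of $\X_N$. Lemma~\ref{lem:lindeberg} gives the joint Gaussian limit.\qed

\begin{remark}
The limit agrees with the double integral in \cite[Theorem~2.3]{Mal23}. To see this, put $k^{[i]}(z):=\iunit\sgn_z(z/q_i)\,m_{p_i/q_i}(z/q_i)$ and $b^{[i]}(z):=-\iunit\sgn_z z+p_ik^{[i]}(z)$. As in \eqref{eq:kb}, both have positive real part and $k^{[i]}/b^{[i]}=u^{[i]}$. Now apply Lemma~\ref{lem:double} to the pairs $(k^{[i]}(z),b^{[i]}(z))$ and $(k^{[j]}(w),b^{[j]}(w))$.
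\end{remark}

\appendix
\section{Appendix}

The first two lemmas are standard in random matrix theory, and we include their proofs. The last two are quoted from textbooks.

\begin{lemma}[Rank-one perturbations]\label{lem:rankone}
Let $\BB$ be a positive semidefinite matrix, $\bv$ a vector, and $g(z):=1-\bv^*\G_\BB(z)\bv$. For $z\in\C\setminus\R$,
\[
|g(z)|\ge\frac{|\Im z|}{|z|},\qquad\Big|\frac{g'(z)}{g(z)}\Big|\le\frac1{|\Im z|},\qquad
\Tr\G_{\BB+\bv\bv^*}(z)-\Tr\G_\BB(z)=\frac{g'(z)}{g(z)} .
\]
\end{lemma}

\begin{proof}
By the spectral theorem, $g(z)=1-\sum_ia_i/(z-\lambda_i)$ with $a_i,\lambda_i\ge0$. The two bounds follow from
\[
\frac{\Im(zg)}{\Im z}=1+\sum_i\frac{a_i\lambda_i}{|z-\lambda_i|^2}\ge1,\qquad
|g'|\le\sum_i\frac{a_i}{|z-\lambda_i|^2}=\frac{\Im g}{\Im z}.
\]
The identity is the logarithmic derivative of $\det(z-\BB-\bv\bv^*)=g(z)\det(z-\BB)$.
\end{proof}

\begin{lemma}[Quadratic forms]\label{lem:quadratic}
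Let $\bx\in\C^n$, $n=O(N)$, have i.i.d.\ coordinates with a fixed law of mean zero and variance one. Let $\M$ be an $n\times n$ matrix independent of $\bx$, with $\|\M\|\le L$ for a constant $L$. Then $N^{-1}(\bx^*\M\bx-\Tr\M)\to0$ in $L^1$. This remains true if the first coordinate of $\bx$ is replaced by zero.
\end{lemma}

\begin{proof}
Condition on $\M$. The off-diagonal part satisfies
\[
\Exp\Big|\sum_{i\ne j}\M_{ij}\bar x_ix_j\Big|^2\le2\sum_{i,j}|\M_{ij}|^2\le2L^2n .
\]
Given $\varepsilon>0$, write $|x_i|^2-1=a_i+b_i$, where the $a_i$ are i.i.d., bounded and centred, and $\Exp|b_i|\le\varepsilon$. Then
\[
\Exp\Big|\sum_i\M_{ii}(|x_i|^2-1)\Big|\le L\sqrt n\,\|a_1\|_\infty+Ln\varepsilon .
\]
Divide by $N$, let $N\to\infty$ and then let $\varepsilon\to0$. For the last claim, replace the first row and column of $\M$ by zeros. This does not increase $\|\M\|$ and changes $\Tr\M$ by at most $L$.
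\end{proof}

\begin{lemma}[{Efron--Stein inequality, \cite[Theorem~3.1]{BLM13}}]\label{lem:es}
Let $F,F_1,\dots,F_n$ be square-integrable functions of $n$ independent random variables, where $F_k$ does not depend on the $k$-th variable. Then $\Var F\le\sum_{k=1}^n\Exp|F-F_k|^2$.
\end{lemma}

For complex-valued functions, add the inequalities for the real and imaginary parts.

\begin{lemma}[{Lindeberg's theorem, \cite[Theorems~27.2 and~29.4]{Bil95}}]\label{lem:lindeberg}
For each $N$ let $T_N$ be a finite sum of independent centred random vectors in $\R^d$, each of norm at most $\varepsilon_N$, where $\varepsilon_N\to0$. If the covariance matrix of $T_N$ converges to $\Sigma$, then $T_N$ converges in distribution to the centred Gaussian law with covariance $\Sigma$.
\end{lemma}

The matrix $\Sigma$ may be singular, since in its null directions $T_N$ tends to zero in $L^2$.

\end{document}
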